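# THE OPTIMAL LOCAL CONVERGENCE RATE PER MATRIX-VECTOR PRODUCT IN COMPLEX GAUSSIAN PHASE RETRIEVAL

Claude

*Autonomous unpublished manuscript*

**Abstract.** The inexact Levenberg-Marquardt (LM) method for phase retrieval converges quadratically, and its inner solver uses the $m\times n$ measurement matrix only through matrix-vector products. We ask how fast the error can decrease when these products are counted. The measurements are noiseless and complex Gaussian, $m\ge 2n$, and the error of the starting point has a uniformly random direction. We prove that, with high probability, any method using $T\le c(\delta)n$ products with the matrix and $T$ with its adjoint leaves at least a fraction $(T+1)^{-1/2}((1-\delta)\sqrt{2n/m})^T$ of this error. The method may be adaptive, nonlinear and computationally unbounded. If $m/n$ tends to a finite limit above $2$ and the initial error is below a small constant, a trimmed LM method comes arbitrarily close to the rate $\sqrt{2n/m}$. Without a starting point, the same rate is optimal when $m/n$ is a large constant and $\log n\ll T\ll n$. With known phases the optimal rate is $\sqrt{n/m}$, so losing the phases has the same effect on the rate as losing half of the measurements.

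**Key words.** Phase retrieval, Levenberg-Marquardt method, matrix-vector complexity, optimal convergence rate

**AMS subject classification.** 65Y20, 68Q17, 90C26, 94A20

## 1. Introduction.

Phase retrieval asks for a vector $x\in\mathbb C^n$, up to a global phase, given the intensities

$$y_r=|a_r^*x|^2,\qquad r=1,\dots,m. \tag{1.1}$$

Let $A$ be the matrix with rows $a_r^*$. In large imaging problems $A$ is available through the maps $v\mapsto Av$ and $w\mapsto A^*w$, and their evaluation dominates the running time.

For Gaussian measurements, several methods are known to solve (1.1). The Wirtinger flow of Candès, Li and Soltanolkotabi [3] converges linearly. Its truncated version, due to Chen and Candès [6], needs $O(\log(1/\varepsilon))$ iterations for accuracy $\varepsilon$. In their experiments it takes about four times as many iterations as the conjugate gradient (CG) method does on the corresponding linear system. Ma, Liu and Wen [18] proved local quadratic convergence for an LM method whose linear systems are solved inexactly by preconditioned CG. Related Gauss-Newton methods are analyzed in [14, 15, 16].

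The method of [18] combines a quadratic outer iteration with a preconditioner designed to keep the inner iteration short. This suggests a question. *Could a better preconditioner, or some other use of the same products, give superlinear convergence per product? If not, what is the best linear rate?*

In this paper we show that the answer is the linear rate

$$\beta=\sqrt{2n/m}.$$

Our main result, Theorem 4.1, is the lower bound. It holds for all $m\ge2n$, for a start with randomly directed error, and for every method that uses at most a small multiple of $n$ products. Since $n$ products reveal $A$, this range has the largest possible order. Theorem 5.1 gives a matching local upper bound, with constants independent of $n$, when $m/n$ stays in a compact subset of $(2,\infty)$.

The closest earlier results are those of Celentano, Montanari and Wu [5] and Montanari and Wu [21]. They show that Bayes approximate message passing (AMP) is optimal among first-order methods with Lipschitz updates, when the number of iterations is fixed and $n\to\infty$. The constant $\beta$ can be anticipated from AMP state evolution near the solution; see [19] for the complex model. These results do not control errors that tend to zero with $n$. Chen, Shen and Xu [7] follow real AMP for a growing number of iterations and reach any fixed accuracy, but they analyze that one algorithm. Our bound covers arbitrary measurable methods and exponentially small errors.

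Lower bounds against adaptive products are also known for eigenvectors and linear systems [2, 12, 22], and for rotation-invariant problems through reduction to block Krylov methods [8]. Here the data single out the coordinates of $\mathbb C^m$, and their nonlinear dependence on the error might be exploited. The main work is to show that this cannot improve the rate.

Section 2 fixes the model, and Section 3 describes the trimmed LM method. The lower and upper bounds are proved in Sections 4 and 5. Section 6 treats the problem without a starting point and the problem with known phases.

## 2. Preliminary.

### 2.1. Problem Statement.

**ASSUMPTION 2.1.** *The entries of $A$ are independent standard complex Gaussian variables, and (1.1) holds without noise. For a known unit vector $v_0$ and a known $\sigma\in(0,1]$,*

$$x=\sqrt{1-\sigma^2}\,v_0+\sigma u_0,$$

*where $u_0$ is uniform on the unit sphere of $v_0^\perp$ and independent of $A$.*

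Thus $\sqrt{1-\sigma^2}\,v_0$ is a starting point with error $\sigma$. We write $\alpha=m/n$ and $\mathbf{dist}(z,x)=\min_\phi\|e^{i\phi}z-x\|$.

"With high probability" (w.h.p.) means with probability tending to one as $n\to\infty$, uniformly over the methods and parameters allowed in the statement. We use the following bound [9, Theorem II.13]. If $N\ge k$, the singular values of an $N\times k$ real standard Gaussian matrix lie in

$$[\sqrt N-\sqrt k-t,\ \sqrt N+\sqrt k+t] \tag{2.1}$$

with probability at least $1-2e^{-t^2/2}$. In particular, $\|A\|\le3\sqrt m$ w.h.p. when $m\ge2n$.

### 2.2. Matrix-Free Methods.

A *matrix-free method with budget $T$* receives $y$ and $Av_0$. It may request at most $T$ products $Av$ and at most $T$ products $A^*w$, in any order. Its requests and its output are arbitrary measurable functions of what it has seen and of an independent random seed. Arithmetic is exact. Let $\varepsilon_T$ be the infimum of the errors that such a method can achieve with probability at least $1/2$.

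The inexact LM iteration of [18] belongs to this class. Each gradient and each inner iteration uses one product of each kind, and the preconditioner is an explicit function of the iterate and the damping parameter. A spectral initialization computed by power iterations and normalized from $y$ belongs to the class as well.

## 3. A Trimmed LM Method.

We apply the LM method to the amplitude residuals $|a_r^*z|-\sqrt{y_r}$, and omit a small fraction of rows on which the linearization may be poor.

A *pass* consists of a product $A^*w$ followed by the product $A(A^*w)$. Let $V$ be the span of $v_0$ and all vectors $A^*w$ computed so far. By linearity, $A$ is known on $V$. Let $E\subset\mathbb C^m$ be the span of $Av_0$ and all vectors $w$ and $AA^*w$ so far, and let $\Pi_E$ be the orthogonal projector onto $E$.

We identify $\mathbb C^n$ with $\mathbb R^{2n}$ and write $\circ$ for the entrywise product. For $d\in\mathbb C^m$, define the real-linear map $J_d$ and its transpose by

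$$J_dh=\mathrm{Re}(\bar d\circ Ah),\qquad J_d^\top f=A^*(d\circ f).$$

**Algorithm 1: A trimmed LM method**

1. **Input:** $z_0\in V$, a threshold $\theta>0$ and an integer $L$. For $k=0,1,\dots$, perform steps 2–4.
2. Keep the rows $R=\{r:\ y_r\ge\theta,\ (\Pi_E)_{rr}\le \dim E/(\theta m)\}$.
3. For $r\in R$, let $d_r$ be the phase of $a_r^*z_k$ (any phase if this number is zero), and let $F_r=|a_r^*z_k|-\sqrt{y_r}$. For $r\notin R$, let $d_r=F_r=0$.
4. Set $z_{k+1}=z_k+p$, where $p$ results from $L$ CG iterations, started at zero, for
$$\Big(\frac2mJ_d^\top J_d+\mu I\Big)p=-\frac2mJ_d^\top F,\qquad \mu=\frac{\|F\|}{\sqrt m}. \tag{3.1}$$

The damping follows the residual rule of [18]. All iterates and CG directions lie in $V$, so an outer iteration costs at most $L+1$ passes.

## 4. Analysis of General Matrix-Free Methods.

**THEOREM 4.1.** *For every $\delta\in(0,1)$ there is $c>0$ with the following property. Suppose that Assumption 2.1 holds, $m\ge2n$ and $1\le T\le cn$. Then the output $z$ of any matrix-free method with budget $T$ satisfies, w.h.p.,*

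$$\mathbf{dist}(z,x)\ \ge\ \frac{\sigma}{\sqrt{T+1}}\left((1-\delta)\sqrt{\frac{2n}{m}}\right)^{T}. \tag{4.1}$$

The theorem includes the regime $m\asymp n\log n$ of [18]. For $\delta=1/2$, the right side is at least $\sigma(8\alpha)^{-T/2}$. Hence a quadratically convergent method that reaches the error $\sigma2^{-2^k}$ in $k$ outer iterations needs a budget of at least

$$\min\{cn,\ 2^{k+1}/\log_2(8\alpha)\}.$$

No preconditioner built from $y$ and earlier products avoids this growth.

In the proof, the answers to the requests become increments of a Brownian path. Each intensity says that one coordinate of the path ends on a given circle. It says nothing about the sign of the motion tangent to that circle, and we show that the method cannot find this half of the motion at most scales.

### 4.1. Lemmas for the Proof.

We first rewrite a method as a sequence of steps that build subspaces $V_j\subset\mathbb C^n$ and $U_j\subset\mathbb C^m$, starting from $V_0=\mathrm{span}(v_0)$ and $U_0=\{0\}$. At all times $A^*U_j\subset V_j$ and $A$ is known on $V_j$, so $A^*$ is known on $U_j$. Let $P_j$ be the projector onto $U_j^\perp$.

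- In a *forward step*, the method chooses a unit vector $v_j\perp V_{j-1}$, and $U_j=U_{j-1}$.
- In an *adjoint step*, it chooses a unit vector $w_j\perp U_{j-1}$, which is adjoined to $U_{j-1}$. The component of $A^*w_j$ in $V_{j-1}$ is already known. The other component is revealed, and we write it as $\nu_jv_j$ with $\nu_j>0$ and $\|v_j\|=1$.

In both cases $v_j$ is adjoined to $V_{j-1}$, and $e_j=P_jAv_j$ is revealed. This determines $Av_j$, which equals $e_j$ in a forward step and $e_j+\nu_jw_j$ in an adjoint step.

Any method takes this form if we orthogonalize its requests and skip those whose answers are known. One more forward step places its output in the current subspace. After padding with forward steps there are $K=2T+1$ steps, of which at most $T$ are adjoint. We take $c$ so small that $K\le n/4$.

Write the component of $x$ orthogonal to $V_j$ as $\sigma_ju_j$, with $\sigma_j>0$ and $\|u_j\|=1$. Set

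$$g_j=Au_j,\quad c_j=v_j^*u_{j-1},\quad \rho_j=\sqrt{1-|c_j|^2},\quad s_0=1,\quad s_j=s_{j-1}/\rho_j^2 .$$

Then $\sigma_j=\rho_j\sigma_{j-1}$, so

$$\mathbf{dist}(z,x)\ge\sigma_K=\sigma/\sqrt{s_K}. \tag{4.2}$$

Note that $y$ is a function of $Av_0$ and $g_0$. The first lemma is an instance of Gaussian conditioning, as used in [1, 2, 17].

**LEMMA 4.2.** *Let $j\le n/2$. Condition on the seed, $Av_0$, $g_0$, and the answers and coefficients $c_l$ of the earlier steps.*

1. *In a forward step, $c_j$ is distributed as one coordinate of a uniform unit vector in $\mathbb C^{n-j}$.*
2. *In an adjoint step, put $t_j=w_j^*g_{j-1}$. Then*
$$\nu_j^2=|t_j|^2+\chi_j,\qquad c_j=t_j/\nu_j, \tag{4.3}$$
*where $\chi_j\sim\mathrm{Gamma}(n-j-1,1)$. Independently, $v_j$ is uniform on the unit sphere of $V_{j-1}^\perp$.*
3. *In both cases there is a further independent standard complex Gaussian vector $\eta_j$ in $U_j^\perp$ such that*
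$$e_j=\bar c_jP_jg_{j-1}+\rho_j\eta_j,\qquad g_j=\rho_jP_jg_{j-1}-c_j\eta_j=\frac{P_jg_{j-1}-c_je_j}{\rho_j}. \tag{4.4}$$

*Proof.* We also prove by induction that, given the history through step $j$, the vector $u_j$ is uniform on the unit sphere of $V_j^\perp$, and that, given $u_j$ as well, $A$ maps $(V_j+\mathbb Cu_j)^\perp$ into $U_j^\perp$ as a standard Gaussian matrix. Both claims hold for $j=0$.

In a forward step, the law of $c_j$ follows from the uniformity of $u_{j-1}$, and $u_j$ is uniform and independent of $c_j$. The vector $\zeta=\rho_jv_j-\bar c_ju_j$ is a unit vector orthogonal to $V_{j-1}$ and $u_{j-1}$, and

$$v_j=\bar c_ju_{j-1}+\rho_j\zeta,\qquad u_j=\rho_ju_{j-1}-c_j\zeta. \tag{4.5}$$

In an adjoint step, the induction hypothesis gives $\nu_jv_j=\bar t_ju_{j-1}+\sqrt{\chi_j}\,\zeta$. Here $(u_{j-1},\zeta)$ is a uniform orthonormal pair in $V_{j-1}^\perp$, independent of $\chi_j$. This yields (4.3) and again (4.5). Since (4.5) is a unitary change of the pair, $(v_j,u_j)$ is also a uniform pair independent of $\chi_j$.

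In either case put $\eta_j=P_jA\zeta$. Given the variables just described, it is standard Gaussian in $U_j^\perp$. It is independent of the restriction of $A$ to

$$(V_{j-1}+\mathbb Cu_{j-1}+\mathbb C\zeta)^\perp=(V_j+\mathbb Cu_j)^\perp,$$

which is a standard Gaussian map into $U_j^\perp$. This completes the induction. Finally, apply $P_jA$ to (4.5) and use $Au_j\perp U_j$ to obtain (4.4). □

Lemma 4.2 generates a run from $Av_0$, $g_0$ and independent randomness, without reference to $A$. We call this the *exact chain*. Its numbers $t_j$ carry infinitely many bits, so we replace them by rounded values.

Let $C_1$ be a large absolute constant and put $\Delta=m^{-3}(C_1\alpha^2)^{-K}$. Fix a $\Delta$-net $\mathcal N$ of the disc $\{|t|\le4\sqrt m\}$ with $0\notin\mathcal N$ and $|\mathcal N|\le Cm/\Delta^2$. The *rounded chain* has the same rule for choosing requests and the same transitions, except that $t_j$ is a point of $\mathcal N$ nearest to $w_j^*g_{j-1}$. In the next lemma, tildes mark its variables.

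**LEMMA 4.3.** *The two chains can be coupled so that, w.h.p., $\tilde s_K=(1+o(1))s_K$, $\tilde s_K\le2(18\alpha)^K$, and every rounding error is at most $\Delta$.*

*Proof.* In the exact chain, w.h.p., all $\|g_j\|$, $\|e_j\|$ and $\nu_j$ are at most $\|A\|\le3\sqrt m$. Also $\chi_j\ge n/2$ in all adjoint steps and $|c_j|\le1/2$ in all forward steps. These bounds give $\rho_j^2\ge1/(18\alpha)$. We abandon the coupling if one of them fails.

Start both chains from the same data, and let $D_j=\|g_j-\tilde g_j\|+\Delta$. Suppose that the answers agree before step $j$ and that $C_1\alpha^2D_{j-1}\le m^{-3}$. The chains then make the same request. In a forward step, give them the same $c_j$.

In an adjoint step, give them the same $v_j$. The rounding error is at most $\Delta$, so $|t_j-\tilde t_j|\le D_{j-1}$. The Gamma density is unimodal and bounded by one. Hence we can make $\nu_j=\tilde\nu_j$ except with probability $\big||t_j|^2-|\tilde t_j|^2\big|\le7\sqrt mD_{j-1}$. In both cases we now have

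$$|c_j-\tilde c_j|\le\sqrt{2/n}\,D_{j-1},\qquad |\tilde\rho_j/\rho_j-1|\le\frac{2|c_j-\tilde c_j|}{\rho_j^2}\le\frac{C\alpha D_{j-1}}{\sqrt n}.$$

The conditional means of $e_j$ and $\tilde e_j$ differ by at most $C\sqrt\alpha D_{j-1}$. By Pinsker's inequality, the total variation distance between their Gaussian laws is at most

$$C\big(\sqrt\alpha D_{j-1}/\rho_j+\sqrt m\,|\tilde\rho_j/\rho_j-1|\big)\le C\alpha^2D_{j-1}.$$

Couple them maximally. If they agree, the last expression in (4.4) gives $D_j\le C_1\alpha^2D_{j-1}$, which fixes $C_1$.

Since $D_0=\Delta$, the induction continues through step $K$. The coupling failures have total probability $O(Km^{-5/2})$, and $\prod_j\tilde\rho_j/\rho_j=1+o(1)$. □

For the rest of this section we work with the rounded chain and drop the tildes. Let $\omega$ collect the seed, $Av_0$, and independent variables used to draw the forward coefficients, the $\chi_j$ and the random directions $v_j$. Let $B$ be a Brownian motion in $\mathbb C^m$, independent of $\omega$, with $\mathbb E B(s)B(s)^*=sI$. Put

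$$W(s)=B(1)-B(s)/s,\qquad s\ge1.$$

By time inversion, $W$ has independent isotropic Gaussian increments, with covariance $(1/s-1/s')I$ on $[s,s']$, and $W(\infty)=B(1)$. The following representation is in the spirit of incremental AMP [20], but it is exact.

**LEMMA 4.4.** *The rounded chain can be realized so that the request at step $j$ and the time $s_j$ are determined by $\omega$ and $B|_{[0,s_{j-1}]}$, and*

$$g_j=\frac{P_jB(s_j)}{\sqrt{s_j}},\qquad e_j=\frac{\sqrt{s_{j-1}}}{c_j}P_j\big(W(s_j)-W(s_{j-1})\big). \tag{4.6}$$

*Proof.* Almost surely every $c_j$ is nonzero. Set $g_0=B(1)$ and

$$\eta_j=-\frac{\bar c_j}{|c_j|}\,\frac{P_j(B(s_j)-B(s_{j-1}))}{\sqrt{s_j-s_{j-1}}}.$$

Inductively $s_{j-1}$ is a stopping time at which $s_j$, $c_j$ and $P_j$ are known. The strong Markov property gives $\eta_j$ the required law. Substituting $\rho_j^2=s_{j-1}/s_j$ and $|c_j|^2=(s_j-s_{j-1})/s_j$ into (4.4) gives the first formula. The second follows from $c_je_j=P_jg_{j-1}-\rho_jg_j$. □

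Fix $\delta\in(0,1/2)$. Let $S_k=(1+\delta)^k$, and let $M$ be the least index with $S_M\ge2(18\alpha)^K$. Then $M\le C_\delta K\log\alpha\le C_\delta m$. Let $Q_k$ be the projector onto the span of all $w_j$ with $s_{j-1}\le S_k$. The factor $2$ in (4.1) comes from the next lemma.

**LEMMA 4.5.** *If $T\le cn$ with $c=c(\delta)$ small enough, then w.h.p.*

1. *$\|Q_kB(S_k)\|\le(1+\delta)\sqrt{mS_k}$ for all $k\le M$;*
2. *$\|Q_kB(S_k)\|\le(1+5\delta)\sqrt{mS_k/2}$ for all but at most $\delta K$ indices $k\le M$.*

*Proof.* Choose $N=N(\delta)$ with $(1+\delta)^{-N}\le\delta^2$. Gaussian concentration gives $\|B(S_k)\|\le(1+\delta)\sqrt{mS_k}$ for all $k\le M+N$, w.h.p. This proves the first claim.

1\) *The tangential part.* The vector

$$X_k=\frac{W(S_{k+N})-W(S_k)}{\sqrt{1/S_k-1/S_{k+N}}}$$

is standard complex Gaussian, and

$$\frac{B(S_k)}{\sqrt{S_k}}=\sqrt{1-\frac{S_k}{S_{k+N}}}\;X_k+\sqrt{\frac{S_k}{S_{k+N}}}\;\frac{B(S_{k+N})}{\sqrt{S_{k+N}}}. \tag{4.7}$$

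Put $q(s)=\sqrt{1-\sigma^2}\,Av_0+\sigma W(s)$, so that $y_r=|q_r(\infty)|^2$. Let $\phi_{kr}$ be the phase of $q_r(S_k)$, taken to be $1$ at zero. Write $X_{kr}=\phi_{kr}(\xi_{kr}+i\psi_{kr})$. For fixed $k$, the real variables $\xi_{kr},\psi_{kr}$ are independent and normal with mean zero and variance $1/2$.

Choose $\ell=\ell(\delta)$ with $\mathbb E\,\psi_{kr}^2\mathbf 1\{|\psi_{kr}|>\ell\}\le\delta/2$, and define

$$Z_{kr}=i\phi_{kr}\psi_{kr}\mathbf 1\{|\psi_{kr}|\le\ell\}.$$

Bernstein's inequality shows that, w.h.p.,

$$\|X_k-Z_k\|^2\le(1/2+\delta)m\qquad\text{for all }k\le M. \tag{4.8}$$

2\) *Its signs are hidden.* Let $\mathcal H_k$ be the $\sigma$-field generated by $\omega$, $y$ and $W|_{[1,S_k]}$. Reflect the increments of the $r$-th coordinate of $W$ after time $S_k$ in the line $\mathbb R\phi_{kr}$. This preserves the law of the path, its past, and $y$. It changes the sign of $\psi_{kr}$ and leaves the other coordinates unchanged. Therefore, given $\mathcal H_k$ and the moduli $|\psi_{kr}|$, the $m$ signs are independent and uniform. It follows that

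$$\mathbb E[\exp(\mathrm{Re}\,f^*Z_k)\mid\mathcal H_k]\le\exp(\ell^2\|f\|^2/2)\qquad\text{for all } f\in\mathbb C^m.$$

Let $Q$ be an $\mathcal H_k$-measurable projector of rank at most $K$. Take $f=f'/(\sqrt2\,\ell)$, where $f'$ is a real standard Gaussian vector in the range of $Q$, and average over $f'$. We obtain

$$\mathbb E\big[\exp\big(\|QZ_k\|^2/(4\ell^2)\big)\mid\mathcal H_k\big]\le2^K. \tag{4.9}$$

3\) *One union bound for all scales.* The projector $Q_k$ need not be $\mathcal H_k$-measurable, because it depends on the $t_j$. We handle this by a description-length argument, as in adaptive data analysis [13].

Call a word $\tau\in(\mathcal N\cup\{\text{forward}\})^K$ a *script*. For a fixed script, generate a run in which the type of each step and the values $t_j$ are read from $\tau$, and $e_j$ is given by (4.6). If the method asks for a step of the other type, use a fixed measurable default request. The actual run coincides with the run of its own script.

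For fixed $\tau$, all $\nu_j$, $c_j$ and $s_j$ are functions of $\omega$. By induction, the request at step $j$ is a function of $\omega$, $y$ and $W|_{[1,s_{j-1}]}$. Hence the corresponding projector $Q_k^\tau$ is $\mathcal H_k$-measurable, while $Z_k$ is $\mathcal H_{k+N}$-measurable. Iterate (4.9) along each residue class modulo $N$, and combine the classes by Hölder's inequality. This gives

$$\mathbb E\exp\Big(\frac1{4N\ell^2}\sum_{k=0}^M\|Q_k^\tau Z_k\|^2\Big)\le2^{K(M+1)}.$$

There are at most $\exp(CK(K\log\alpha+\log m))$ scripts. By Markov's inequality and a union bound, with probability at least $1-1/m$,

$$\sum_{k=0}^M\|Q_kZ_k\|^2\le C_\delta K(K\log\alpha+\log m)\le\delta^3Km.$$

The last inequality holds for small $c$ and large $n$, because $K\log\alpha\le3cm$.

Thus $\|Q_kZ_k\|\le\delta\sqrt m$ for all but at most $\delta K$ indices. For the indices where this holds, (4.7) and (4.8) give

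$$\frac{\|Q_kB(S_k)\|}{\sqrt{mS_k}}\le\sqrt{1/2+\delta}+\delta+\delta(1+\delta)\le\frac{1+5\delta}{\sqrt2}.\qquad\square$$

### 4.2. Proof of Theorem 4.1.

Here $C$ denotes absolute constants. Since $\delta$ can be rescaled at the end, we may assume that it is small.

1\) Let $\mathcal J_k$ be the set of adjoint steps $l$ with $s_{l-1}\le S_k$. We claim that, w.h.p.,

$$\Big(\sum_{l\in\mathcal J_k}\big|w_l^*(B(S_k)-B(s_{l-1}))\big|^2\Big)^{1/2}\le2\delta\sqrt{mS_k}\qquad\text{for all }k\le M. \tag{4.10}$$

For a fixed unit vector $b\in\mathbb C^K$,

$$\sum_{l\in\mathcal J_k}\bar b_lw_l^*(B(S_k)-B(s_{l-1}))=\int_1^{S_k}H(s)^*\,dB(s),\qquad H(s)=\sum_{l\text{ adjoint},\ s_{l-1}<s}b_lw_l.$$

The process $H$ is predictable, and $\|H\|\le1$ because the $w_l$ are orthonormal. By the exponential martingale inequality, the real part of the integral exceeds $\delta\sqrt{mS_k}$ with probability at most $e^{-\delta^2m}$. A union bound over $k$ and over a $1/2$-net of at most $25^K$ vectors $b$ proves (4.10) for small $c$.

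By (4.6) and Lemma 4.3, $|\sqrt{s_{l-1}}\,t_l-w_l^*B(s_{l-1})|\le\Delta\sqrt{s_{l-1}}$. Therefore

$$\Big(\sum_{l\in\mathcal J_k}s_{l-1}|t_l|^2\Big)^{1/2}\le\|Q_kB(S_k)\|+3\delta\sqrt{mS_k}. \tag{4.11}$$

2\) For small $c$, w.h.p., all $\chi_l\ge(1-\delta)n$, and the sum of $|c_l|^2$ over the forward steps is at most $\delta$. For the second claim, note that the corresponding sum over all $K$ forward coefficients stored in $\omega$ has mean $O(K/n)$ and variance $O(K/n^2)$.

The increment $s_l-s_{l-1}$ equals $|c_l|^2s_l$ in a forward step and $s_{l-1}|t_l|^2/\chi_l$ in an adjoint step. Let $j$ be an adjoint step, and let $k$ be the least index with $S_k\ge s_{j-1}$. Then $k\le M$ and $S_k\le(1+\delta)s_{j-1}$. Summing the increments and using (4.11), we get

$$s_j\le1+\delta s_{j-1}+\frac{\big(\|Q_kB(S_k)\|+3\delta\sqrt{mS_k}\big)^2}{(1-\delta)n}.$$

Put $\lambda=(1+C\delta)\alpha/2$, with $C$ large enough. The first part of Lemma 4.5 gives

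$$s_j\le1+2\lambda s_{j-1}. \tag{4.12}$$

If $k$ is not one of the exceptional indices, the second part gives

$$s_j\le1+\lambda s_{j-1}. \tag{4.13}$$

Inequality (4.13) also holds if $s_j\le S_k$, since $\lambda\ge1+\delta$. For each $k$, at most one step satisfies $s_{j-1}\le S_k<s_j$. So (4.13) fails in at most $\delta K\le3\delta T$ adjoint steps.

3\) The factors $\rho_l^{-2}$ of the forward steps have product at most $(1-\delta)^{-1}$. Unrolling the recursion over at most $T$ adjoint steps yields

$$s_K\le(1-\delta)^{-1}(T+1)\,2^{3\delta T}\lambda^T\le(T+1)\big((1+C\delta)\alpha/2\big)^T.$$

By Lemma 4.3 the exact chain obeys the same bound w.h.p., with a larger $C$. Now (4.2) gives (4.1) after rescaling $\delta$. □

## 5. Analysis of the Trimmed LM Method.

We allow Algorithm 1 to follow an arbitrary first stage of $T_0\ge0$ passes that returns a point $z_0\in V$. The vectors of that stage are included in $E$. The choice $T_0=0$, $z_0=v_0$ is permitted.

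**THEOREM 5.1.** *For every $\delta\in(0,1/3)$ there are positive constants $\theta,L,r_0,C$ with the following property. Suppose that Assumption 2.1 holds, $2+\delta\le m/n\le1/\delta$ and $T_0+T\le n/2$. Then, w.h.p., if $\mathbf{dist}(z_0,x)\le r_0/(T_0+1)^2$, the last iterate $z$ that Algorithm 1 completes within $T$ passes satisfies*

$$\mathbf{dist}(z,x)\le C\left((1+\delta)\sqrt{\frac{2n}{m}}\right)^T\mathbf{dist}(z_0,x). \tag{5.1}$$

Together with Theorem 4.1, this determines the optimal rate.

**COROLLARY 5.2.** *Suppose that Assumption 2.1 holds and $m/n\to\alpha_\infty\in(2,\infty)$. There is $\sigma_*>0$, depending only on $\alpha_\infty$, such that if $\sigma\le\sigma_*$, $T\to\infty$ and $T=o(n)$, then*

$$(\varepsilon_T/\sigma)^{1/T}\longrightarrow\sqrt{2/\alpha_\infty}.$$

### 5.1. Lemmas for the Proof.

Constants may now depend on $\delta$. Fix $\gamma>0$ such that $\beta+3\gamma\le\min\{(1+\delta)\beta,\,1-\gamma\}$ throughout the allowed range of $m/n$. Let $d^\circ$ be the vector of phases of $Ax$.

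**LEMMA 5.3.** *There are $\theta,c_0>0$ such that the following holds w.h.p. For every $d$ with entries of modulus $0$ or $1$ and $\|d-d^\circ\|^2\le4\theta m$, the singular values $\varsigma_1\ge\dots\ge\varsigma_{2n}$ of $\sqrt{2/m}\,J_d$ satisfy*

$$\varsigma_1\le5,\qquad\varsigma_3\le1+\beta+\gamma,\qquad\varsigma_{2n-2}\ge1-\beta-\gamma,\qquad\varsigma_{2n-1}\ge c_0.$$

*Proof.* The first bound follows from $\|A\|\le3\sqrt m$. Condition on $x$ and $Ax$, and assume that at least $m/3$ of the $y_r$ exceed $1$, which holds w.h.p.

First fix a vector $d$ that differs from $d^\circ$ in a sufficiently small fraction of its entries. On the complex orthogonal complement $x^\perp$, the nonzero rows of $\sqrt2J_d$ form a real standard Gaussian matrix with $2n-2$ columns. By (2.1) and interlacing, the two middle bounds hold with $\gamma/2$ in place of $\gamma$, except with probability $2e^{-cm}$.

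The vector $J_dx$ is fixed and has norm at least $\sqrt m/2$. The space $J_d(x^\perp)$ is a uniformly distributed subspace of $\mathbb R^{\mathrm{supp}\,d}$ with codimension at least $cm$. So the distance between them is at least $c'\sqrt m$, except with probability $e^{-c''m}$. For real $t$ and $h\perp x$, it follows that

$$\|J_d(tx+h)\|\ge\sqrt m\,\max\{c'|t|,\ c\|h\|-3|t|\}.$$

Hence $\varsigma_{2n-1}\ge2c_0$ for some $c_0>0$. None of these constants depends on $\theta$.

Now let $\gamma'=\min\{\gamma,c_0\}/10$. A general $d$ differs from $d^\circ$ by more than $\gamma'$ in at most $4\theta m/\gamma'^2$ entries. Round these entries to a fixed finite $\gamma'$-net of the circle, keeping the zeros, and replace the other entries by those of $d^\circ$. The singular values change by at most $5\gamma'$. The number of rounded vectors is at most $e^{\kappa(\theta)m}$, where $\kappa(\theta)\to0$ as $\theta\to0$. A union bound completes the proof. □

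The next lemma shows why trimming makes the linearization error independent of the dimension.

**LEMMA 5.4.** *W.h.p. the following holds after any number $j\le n/2$ of passes. For every $z\in V$, the vector $h=z-x$ satisfies*

$$\Big(\sum_{r\in R}|a_r^*h|^4\Big)^{1/2}\le C(j+1)^2\sqrt m\,\|h\|^2.$$

*Proof.* Discarding redundant passes only decreases $j$. Each remaining pass is an adjoint step of the exact chain, and $V=V_j$, $E=AV_j+U_j$, $\dim E\le2j+1$.

Complete each $\eta_l$ to a standard Gaussian vector $\hat\eta_l$ in $\mathbb C^m$ by adding an independent component in $U_l$. By (4.4), $g_j=P_jG$, where $G$ is a combination of $g_0,\hat\eta_1,\dots,\hat\eta_j$ whose coefficient vector has norm one. Each of these Gaussian vectors has $\ell_4$ norm at most $2m^{1/4}$, except with probability $O(m^{-2})$. Thus, w.h.p., for all $j$,

$$\|G\|_4\le2\sqrt{j+1}\,m^{1/4},\qquad\|G\|\le2\sqrt{(j+1)m}.$$

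Since $z\in V_j$, we have $\sigma_j\le\|h\|$ and $Ah=f-\sigma_jG$ for some $f\in E$. Then $\|f\|\le5\sqrt{(j+1)m}\,\|h\|$. For $r\in R$,

$$|f_r|^2\le(\Pi_E)_{rr}\|f\|^2\le\frac{(2j+1)\|f\|^2}{\theta m},\qquad\text{so}\qquad\sum_{r\in R}|f_r|^4\le\frac{(2j+1)\|f\|^4}{\theta m}.$$

The triangle inequality in $\ell_4$ gives the claim. □

### 5.2. Proofs of Theorem 5.1 and Corollary 5.2.

Work on the events of the two lemmas, and assume that at most $2\theta m$ of the $y_r$ are below $\theta$. Consider an outer iteration that starts at $z$ after $j$ passes. For a given $R$, the update commutes with multiplication by a global phase. So we may assume that $x^*z\ge0$. Then $h=z-x$ has norm $\mathbf{dist}(z,x)$, which we take to be below a small constant.

At most $3\theta m$ rows are discarded, and $|d_r-d_r^\circ|\le2|a_r^*h|/\sqrt{y_r}$ on $R$. Hence

$$\|d-d^\circ\|^2\le3\theta m+36m\|h\|^2/\theta\le4\theta m,$$

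and Lemma 5.3 applies. Since $J_d(iz)=0$, the kernel of $J_d$ is exactly $\mathbb R\,iz$. Its real orthogonal complement contains $h$ and all CG iterates.

For $r\in R$,

$$|F_r-(J_dh)_r|=\tfrac12\sqrt{y_r}\,|d_r-d_r^\circ|^2\le2|a_r^*h|^2/\sqrt\theta.$$

Also $\mu\le3\|h\|$. The exact solution $p_*$ of (3.1) satisfies $\|p_*\|\le C\|h\|$ and

$$\Big(\frac2mJ_d^\top J_d+\mu I\Big)(p_*+h)=\mu h-\frac2mJ_d^\top(F-J_dh).$$

By Lemmas 5.3 and 5.4, $\|p_*+h\|\le C(j+1)^2\|h\|^2$.

On the complement of the kernel, all eigenvalues of the matrix in (3.1) lie in $[c_0^2,26]$. All but three lie in $[(1-\beta-\gamma)^2,(1+\beta+2\gamma)^2]$. In the minimax bound for CG, take a Chebyshev polynomial for the latter interval, multiplied by three linear factors that vanish at the remaining eigenvalues. This gives $\|p-p_*\|\le C(\beta+2\gamma)^L\|p_*\|$. Therefore

$$\mathbf{dist}(z+p,x)\le C_2(\beta+2\gamma)^L\|h\|+C_2(j+1)^2\|h\|^2, \tag{5.2}$$

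where $C_2$ does not depend on $L$.

Put $\varrho=(\beta+3\gamma)^{L+1}<1$, and choose $L$ so that $C_2(\beta+2\gamma)^L\le\varrho/2$. At outer iteration $k$ we have $j+1\le(T_0+1)(1+k(L+1))$. Choose $r_0$ below the small constant used above, and such that

$$C_2r_0\sup_{k\ge0}(1+k(L+1))^2\varrho^k\le\varrho/2.$$

Induction on (5.2) gives $\mathbf{dist}(z_k,x)\le\varrho^k\mathbf{dist}(z_0,x)$. Taking $k=\lfloor T/(L+1)\rfloor$ proves Theorem 5.1. □

For the corollary, Theorem 4.1 gives the lower limit. For the upper limit, fix an admissible $\delta_1$ with $(1+\delta_1)\sqrt{2/\alpha_\infty}<1$, and put $\sigma_*=r_0(\delta_1)/\sqrt2$. Since $\mathbf{dist}(v_0,x)\le\sqrt2\,\sigma$, Algorithm 1 converges geometrically from $v_0$. For any smaller $\delta$, it reaches an error below $\sigma r_0(\delta)/(T_0+1)^2$ after a constant number $T_0$ of passes. Use this run as the first stage, apply Theorem 5.1 with $\delta$, and let $\delta\to0$ after taking the limit in $n$. □

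## 6. Extensions.

### 6.1. Recovery without a Starting Point.

**THEOREM 6.1.** *Let $A$ and $y$ be as in Assumption 2.1, but let $x$ be uniform on the unit sphere and independent of $A$.*

1. *For $m\ge2n$ and $1\le T\le c(\delta)n$, the bound (4.1) holds w.h.p. with $\sigma$ replaced by $1/2$.*
2. *There is an absolute constant $\alpha_0$ such that, if $m/n\to\alpha_\infty\in(\alpha_0,\infty)$, $T/\log n\to\infty$ and $T=o(n)$, then $\varepsilon_T^{1/T}\to\sqrt{2/\alpha_\infty}$.*

*Proof.* Fix a unit vector $v_0$, and choose the global phase of $x$ so that $v_0^*x\ge0$. Conditionally on $v_0^*x$, Assumption 2.1 holds, and $\sigma\ge1/2$ w.h.p. This proves the first part.

For the second part, by Theorem 5.1 it suffices to reach the error $1/n$ in $O(\log n)$ passes. We use a standard two-stage construction. Let

$$Y=\frac1mA^*\mathrm{diag}(\min\{y_r,1\})A.$$

Given $x$, its mean is $b_1I+b_2xx^*$ with absolute constants $b_1,b_2>0$. The empirical second-moment matrix of $m\ge n$ independent, identically distributed vectors with bounded sub-Gaussian norm is w.h.p. within $C\sqrt{n/m}$ of its mean [23, Remark 5.40]. For large $\alpha$, the matrix $Y$ therefore has a constant spectral gap. Its leading eigenvector is uniformly distributed, so its overlap with $v_0$ is at least $1/n$ w.h.p. Hence $O(\log n)$ power iterations give a point with error at most $C/\sqrt\alpha$.

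Next we take subgradient steps with geometrically decreasing lengths, as in [10]. For large $\alpha$, w.h.p., $m^{-1}\sum_r|a_r^*Xa_r|\ge c\|X\|$ for all Hermitian $X$ of rank at most two [4, Lemma 3.2 and Section 5]. Put

$$\zeta=\frac1mA^*\big(\mathrm{sgn}(|Az|^2-y)\circ Az\big),$$

and align the phase of $z$ so that $h=z-x$ has norm $\mathbf{dist}(z,x)$. Applying $zz^*-xx^*$ to $x$ shows that its norm is at least $\|h\|-\|h\|^2$. For $\|h\|$ below an absolute constant, we thus have $\|\zeta\|\le18$ and

$$2\,\mathrm{Re}\,\zeta^*h\ge\frac1m\big\||Az|^2-y\big\|_1-9\|h\|^2\ge2\kappa\|h\|,$$

with an absolute $\kappa\in(0,1]$. If $\|h\|\le r$, the point $z-\kappa r\zeta/324$ then has squared error at most $(1-\kappa^2/324)r^2$. Each such step costs one pass, and $O(\log n)$ of them suffice. □

### 6.2. Recovery with Known Phases.

**THEOREM 6.2.** *In the setting of Theorem 4.1, suppose that the method receives $Ax$ instead of $y$. Then (4.1) holds w.h.p. with $\sqrt{n/m}$ in place of $\sqrt{2n/m}$.*

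*Proof.* Outside the second part of Lemma 4.5, we used only that the data are a function of $Av_0$ and $g_0$. Repeat Section 4.2 with (4.12) in every adjoint step. □

For fixed $m/n$, the CG method on the normal equations attains the rate $\sqrt{n/m}$, by the Chebyshev bound for the Marchenko-Pastur interval; see also [11]. Under the hypotheses of Corollary 5.2, $m$ intensities therefore allow the same rate that CG achieves with $m/2$ complex linear measurements.

## 7. Conclusion and future work.

For the noiseless complex Gaussian model with a randomly directed initial error, the quadratic convergence of the inexact LM method does not become superlinear convergence per product within the first $cn$ products. When $m/n$ tends to a constant above $2$, the best local rate over $o(n)$ products is $\sqrt{2n/m}$. An LM method with a fixed number of CG iterations per step approaches this rate.

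Several cases remain open. The lower bound allows $m/n\to\infty$, but we have proved the upper bound only for bounded $m/n$. Without a starting point, our bounds match only when $m/n$ is large and $T\gg\log n$. We have not determined the exact rate when $T$ is a fixed fraction of $n$. Finally, Lemma 4.2 relies on Gaussian measurements, so coded diffraction patterns require a different argument.

## REFERENCES

[1] E. BOLTHAUSEN, *An iterative construction of solutions of the TAP equations for the Sherrington-Kirkpatrick model*, Comm. Math. Phys., 325 (2014).

[2] M. BRAVERMAN, E. HAZAN, M. SIMCHOWITZ, AND B. WOODWORTH, *The gradient complexity of linear regression*, COLT, 2020.

[3] E. J. CANDÈS, X. LI, AND M. SOLTANOLKOTABI, *Phase retrieval via Wirtinger flow: Theory and algorithms*, IEEE Trans. Inform. Theory, 61 (2015).

[4] E. J. CANDÈS, T. STROHMER, AND V. VORONINSKI, *PhaseLift: Exact and stable signal recovery from magnitude measurements via convex programming*, Comm. Pure Appl. Math., 66 (2013).

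[5] M. CELENTANO, A. MONTANARI, AND Y. WU, *The estimation error of general first order methods*, COLT, 2020.

[6] Y. CHEN AND E. J. CANDÈS, *Solving random quadratic systems of equations is nearly as easy as solving linear systems*, Comm. Pure Appl. Math., 70 (2017).

[7] Y. CHEN, Y. SHEN, AND X. XU, *Approximate message passing with random initialization for phase retrieval*, arXiv:2608.01654, 2026.

[8] S. CHEWI, J. DE DIOS PONT, J. LI, C. LU, AND S. NARAYANAN, *Query lower bounds for log-concave sampling*, FOCS, 2023.

[9] K. R. DAVIDSON AND S. J. SZAREK, *Local operator theory, random matrices and Banach spaces*, in Handbook of the Geometry of Banach Spaces, Vol. I, North-Holland, 2001.

[10] D. DAVIS, D. DRUSVYATSKIY, K. J. MACPHEE, AND C. PAQUETTE, *Subgradient methods for sharp weakly convex functions*, J. Optim. Theory Appl., 179 (2018).

[11] P. DEIFT AND T. TROGDON, *The conjugate gradient algorithm on well-conditioned Wishart matrices is almost deterministic*, Quart. Appl. Math., 79 (2021).

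[12] M. DEREZIŃSKI, E. N. EPPERLY, AND R. A. MEYER, *The matrix-vector complexity of $Ax=b$*, arXiv:2602.04842, 2026.

[13] C. DWORK, V. FELDMAN, M. HARDT, T. PITASSI, O. REINGOLD, AND A. ROTH, *Generalization in adaptive data analysis and holdout reuse*, NeurIPS, 2015.

[14] B. GAO AND Z. XU, *Phaseless recovery using the Gauss-Newton method*, IEEE Trans. Signal Process., 65 (2017).

[15] M. HUANG, *Asymptotic quadratic convergence of the Gauss-Newton method for complex phase retrieval*, arXiv:2406.09903, 2024.

[16] M. HUANG AND T. WANG, *The Gauss-Newton method for phase retrieval from coded diffraction patterns*, arXiv:2610.18021, 2026.

[17] Y. M. LU, *Householder dice: A matrix-free algorithm for simulating dynamics on Gaussian and random orthogonal ensembles*, IEEE Trans. Inform. Theory, 67 (2021).

[18] C. MA, X. LIU, AND Z. WEN, *Globally convergent Levenberg-Marquardt method for phase retrieval*, IEEE Trans. Inform. Theory, 65 (2019).

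[19] J. MA, J. XU, AND A. MALEKI, *Optimization-based AMP for phase retrieval: The impact of initialization and $\ell_2$ regularization*, IEEE Trans. Inform. Theory, 65 (2019).

[20] A. MONTANARI, *Optimization of the Sherrington-Kirkpatrick Hamiltonian*, FOCS, 2019.

[21] A. MONTANARI AND Y. WU, *Statistically optimal first order algorithms: A proof via orthogonalization*, arXiv:2201.05101, 2022.

[22] M. SIMCHOWITZ, A. EL ALAOUI, AND B. RECHT, *Tight query complexity lower bounds for PCA via finite sample deformed Wigner law*, STOC, 2018.

[23] R. VERSHYNIN, *Introduction to the non-asymptotic analysis of random matrices*, in Compressed Sensing: Theory and Applications, Cambridge University Press, 2012.
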